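\documentclass{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{eg}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{Does Noise Make Active Learning Harder to Approximate?\\
Almost-Polynomial Hardness at a Prescribed Error,\\ and a Tight Logarithmic Ratio with $1+\eps$ Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner buys tests adaptively in order to determine the label of one of $m$ hypotheses. Without noise, the best polynomial-time approximation ratio for the expected cost is $\Theta(\log m)$. With persistent noise, the published guarantees deteriorate with the noise, the target error, or both. We show that for arbitrary conditionally independent noise, the approximability depends on whether the error target $\delta$ must be met exactly. If it must, then under the randomized Exponential Time Hypothesis no efficient policy attains ratio $m^{1/(\log\log m)^c}$, for some constant $c$. If error $(1+\eps)\delta$ is allowed, then an efficient policy attains ratio $\mathrm{poly}(1/\eps)\log m$, whatever the noise, the costs, the prior and $\delta$. In particular, the Bayes risk of sequential testing has an $O(\log m)$-approximation, which is optimal and is a constant factor for any fixed number of hypotheses. The main tool is a family of covering inequalities built from Chernoff coefficients whose order matches the amount of evidence still missing. We also show that the almost-polynomial hardness returns, even for the Bayes risk, when labels are replaced by overlapping decision regions.
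\end{abstract}

\section{Introduction}

A learner who pays for observations has to choose what to look at next and when to stop. Versions of this task are studied as sequential design of experiments~\cite{chernoff,nj}, Bayesian active learning~\cite{gkr,chk}, and the optimal decision tree problem~\cite{gnr,cls}. We ask:
\begin{center}
\textit{Does noise make the best testing policy harder to approximate?}
\end{center}

When each of the $m$ hypotheses determines all test outcomes, the minimum expected cost can be approximated within $O(\log m)$~\cite{gnr,cls}, and improving this order is NP-hard~\cite{chak}. Noise is most troublesome when it is \emph{persistent}, so that repeating a test tells us nothing new. A hypothesis is then consistent with exponentially many outcome vectors, an observation can raise the posterior error, and confidence cannot be bought by repetition. To our knowledge, neither a polylogarithmic guarantee for arbitrary persistent noise nor a hardness result excluding one has been published.

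We prove both, for two versions of the problem that differ only by a small slack in the error.

\begin{itemize}[leftmargin=*]
\item \textit{Hardness at a prescribed error:} Under the randomized Exponential Time Hypothesis, the cheapest policy with error $\delta$ cannot be approximated within $m^{1/(\log\log m)^c}$, even if error $(1+1/m)\delta$ is tolerated (Theorem~\ref{thm:hard}). For overlapping decision regions, the same hardness applies to the Bayes risk (Theorem~\ref{thm:overlap}).

\item \textit{The noiseless ratio with any constant slack:} We give an efficient policy that approximates the Bayes risk within $O(\log m)$ (Theorem~\ref{thm:main}). It matches the error of any competing policy up to a factor $1+\eps$, at $\mathrm{poly}(1/\eps)\log m$ times the competitor's expected cost (Corollary~\ref{cor:conf}). The ratio has no dependence on that error, which may be exponentially small in the number of tests. By Theorem~\ref{thm:hard}, the dependence on $1/\eps$ cannot be made polylogarithmic.

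\item \textit{Chernoff covering inequalities:} We derive linear constraints on the testing probabilities of any adaptive policy that reaches a small error. Rounding them gathers an unbounded amount of evidence in $O(\log m)$ rounds (Lemma~\ref{lem:certify}).

\item \textit{Numerical example:} A two-hypothesis calculation shows why the order of the Chernoff coefficient has to vary.
\end{itemize}

\textbf{Related Work:} The noiseless ratio $O(\log m)$ is due to~\cite{gnr} for identifying the hypothesis and to~\cite{cls} for determining its label. Simpler algorithms appear in~\cite{zn,szy}. With noise, the classical results~\cite{chernoff,nj} establish asymptotic optimality for repeatable tests. Exact planning is PP-hard already in naive Bayes models~\cite{kg}.

The approach of~\cite{gkr} treats each noise pattern as a hypothesis, which takes exponential time in general. The guarantee of~\cite{chkk} for greedy information maximization depends on a separation parameter of the noise. Closest to our model is~\cite{chk}. For binary tests with flip rates $\epsilon_t$ that do not depend on the hypothesis, it reaches error $\delta$ with
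\[
O\Big(\frac{k}{\min_t(1-2\epsilon_t)^2}\,\log^2\frac{km}{\delta}\,\log^2\frac m\delta\Big)
\]
tests, where $k$ is the optimal worst-case number of tests for error $O(\delta/(\log m\log\frac1\delta)^2)$. For repeatable tests with separation $s$ and error $\delta$ under every hypothesis, \cite{gjl} obtains ratio $O(s^{-1}\log(m/\delta)\log m)$. For zero error and persistent noise, \cite{jnnr} obtains $O(\min\{c,r\}+\log m)$, where $c$ and $r$ bound the number of noisy entries per test and per hypothesis, and $O(\log m)$ for certain sparse instances.

Several of our ingredients have precedents. Knapsack-cover inequalities, and the device of checking them only where the rounding needs them, come from~\cite{carr} (see also~\cite{ky}). The doubling analysis follows the style of~\cite{inz}, and the stopping rule is adapted from~\cite{mt}. Lemma~\ref{lem:chain} is a variant of the subadditivity of Hellinger distance~\cite{jayram,fkqr}. The median in Definition~\ref{def:median} is the metric median used in~\cite{hs}. Our hardness results reduce from the densest subgraph theorem of~\cite{manu}.

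\begin{rem}[Efficient Policies]
A noisy decision tree can have exponential size. We call a policy efficient if one polynomial-time algorithm, given the instance and coins of rational bias, selects the tests as the outcomes arrive. All input numbers are rational and written in binary.
\end{rem}

\section{Preliminaries}

\textbf{Setup:} A hypothesis $H\in[m]$, with $m\ge2$, is drawn from a known prior $\pi$. Its label is $Y=y(H)$ for a known map $y$. There are $n$ tests. Test $t$ costs $c_t>0$ and reveals $X_t$, which has a known law $P_{t,h}$ on a finite alphabet when $H=h$. The $X_t$ are independent given $H$, though not necessarily given $Y$. Nothing else is assumed. We write $c(S)=\sum_{t\in S}c_t$ and $\ell=\lceil\log_2m\rceil$.

A policy $\sigma$ performs distinct tests adaptively and then announces a label. Its expected total cost is $\cost(\sigma)$, and its probability of announcing a wrong label is $\err(\sigma)$. Its \emph{transcript} lists its coin tosses, tests and outcomes.

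For a distribution $\rho$ on $[m]$, let $\rho[y_0]$ be the mass of label $y_0$, and let $e(\rho)=1-\max_{y_0}\rho[y_0]$. After any history $\F$, the posterior $\rho(h)$ is proportional to $\pi(h)$ times the likelihood of the observed outcomes. Given $H$, the unobserved outcomes keep their product law. Each $\rho(h)$ is a martingale. Since $e$ is concave, the posterior error $e(\rho)$ is a nonnegative supermartingale.

\textbf{Background on Chernoff Coefficients:} We measure the value of a test as follows.

\begin{defn}
For an integer $k\ge2$, the Chernoff gain of order $k$ is
\[
D_k(P,Q)=1-\sum_xP(x)^{1-1/k}Q(x)^{1/k}\in[0,1].
\]
\end{defn}

With the Hellinger distance $\Delta(P,Q)=\|\sqrt P-\sqrt Q\|_2$, we have $D_2=\Delta^2/2$. We use the standard bounds, valid for every event $A$,
\begin{equation}\label{eq:hell}
|P(A)-Q(A)|\le\Delta,\qquad |\sqrt{P(A)}-\sqrt{Q(A)}|\le\Delta,\qquad \mathrm{KL}(P\|Q)\ge\Delta^2 .
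\end{equation}
Our policy works with fixed rational numbers $d_k(P,Q)\in[D_k/2,D_k]$, computable in time polynomial in $k$ and the input size. The next lemma says that a policy cannot move a likelihood ratio by $k$ bits without collecting gain of order $k$. Both claims are proved in Appendix~\ref{app:back}.

\begin{lem}[Adaptive Chernoff Bound]\label{lem:chain}
Run a deterministic policy on independent outcomes $X_t\sim P_t$, and let $U$ be the set of tests it performs. For any laws $Q_t$, put $Z=\prod_{t\in U}Q_t(X_t)/P_t(X_t)$. Then, for every $k\geq2$,
\[
\E(1-Z^{1/k})^2\le2\big(1-\E Z^{1/k}\big)\le44\,\E\min\Big\{1,\sum_{t\in U}D_k(P_t,Q_t)\Big\}.
\]
\end{lem}

\textbf{Goals:} In the \emph{Bayes risk} problem, we are given a penalty $\lambda>0$ and compete with
\[
\OPT=\min_\sigma\{\cost(\sigma)+\lambda\,\err(\sigma)\}.
\]
In the \emph{fixed-confidence} problem, we are given positive numbers $C$ and $\delta$. They are promised to be \emph{attainable}, meaning that some policy has cost at most $C$ and error at most $\delta$. We want to come close to both.

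\section{Main Results}

\subsection{Prescribed Error: Limits on Efficient Policies}\label{sec:hard}

The randomized Exponential Time Hypothesis (rETH) states that 3SAT has no bounded-error algorithm running in time subexponential in the number of variables. Let $\varphi_c(m)=m^{1/(\log\log m)^c}$, which eventually exceeds every power of $\log m$.

\begin{thm}[Hardness at a Prescribed Error]\label{thm:hard}
Assume rETH. There is $c>0$ with the following property for every fixed rational $\gamma\in(0,1)$. No efficient policy guarantees, for all large $m$ and all attainable $(C,\delta)$ with $\delta\in[\gamma/2,\gamma]$, that
\[
\cost\le\varphi_c(m)\,C\qquad\text{and}\qquad\err\le(1+1/m)\,\delta .
\]
This holds even with unit costs and $Y=H$.
\end{thm}

In the reduction, tests are vertices of a graph and outcomes are random colors. The error drops by the required amount only when both ends of an edge show the same color. By the birthday paradox, this happens quickly inside a clique. It cannot happen quickly unless the tested vertices span many edges.

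The same mechanism applies to overlapping decision regions. In that variant, the input lists some decisions, each with the set of hypotheses for which it is acceptable. A policy errs when its decision is not acceptable for $H$.

\begin{thm}[Hardness for Overlapping Regions]\label{thm:overlap}
Assume rETH. There is $c>0$ such that, with overlapping decision regions and unit costs, no efficient policy guarantees Bayes risk at most $\varphi_c(m)\,\OPT$ for all large $m$.
\end{thm}

Both proofs are in Appendix~\ref{app:hard}. From here on we return to labels, and we allow a slack $\eps\in(0,1]$ in the error.

\subsection{The Median Distribution: Progress Without Adaptivity}\label{sec:explore}

We fix the parameters
\[
\zeta=\eps/38,\qquad \eta=\zeta/36,\qquad \kappa=\zeta^2/1408,\qquad\theta=\zeta^{-2},\qquad\Lambda=10^{12}\eta^{-3}.
\]
In the analysis, $\sigma$ is a deterministic policy attaining $\OPT$. It runs on the same $H$ and the same outcomes as our policy, which does not see it. Let $T$ be its realized cost. From any history of our policy, let $\sigma_B$ be the policy that follows $\sigma$, reads already known outcomes from the history, and halts just before the total cost of $\sigma$ would exceed $B$.

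\begin{defn}
For a distribution $\nu$ on $[m]$, the spread of a set $S$ of unperformed tests is
\[
\Gamma_\nu(S)=\sum_{h,h'}\nu(h)\nu(h')\min\Big\{1,\sum_{t\in S}d_2(P_{t,h},P_{t,h'})\Big\}.
\]
We let $\Gamma^*_\nu(B)=\max_{c(S)\le B}\Gamma_\nu(S)$.
\end{defn}

The spread is monotone and submodular, and vanishes on the empty set. Such functions can be maximized under a knapsack constraint within a factor $1-\exp(-1)$ in polynomial time~\cite{svir}. We can therefore compute a \emph{greedy set} for $(\nu,B)$, by which we mean a set with $c(S)\le B$ and $\Gamma_\nu(S)\ge\Gamma^*_\nu(B)/2$.

\begin{lem}\label{lem:info}
If $H\sim\nu$, then the mutual information, in nats, satisfies $I(H;X_S)\ge\Gamma_\nu(S)/2$.
\end{lem}

A large spread thus lowers the entropy, which is at most $\ell$. When the spread is small, a single product distribution imitates the outcomes, even for adaptive policies.

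\begin{defn}\label{def:median}
Let $r_t(h)$ be the least $r$ with $\nu\{h':d_2(P_{t,h},P_{t,h'})\le r\}>1/2$, and let $h_t$ minimize $r_t$. The median distribution of $\nu$ is $M=\bigotimes_tM_t$, where $M_t=P_{t,h_t}$.
\end{defn}

\begin{lem}[Simulation by the Median]\label{lem:median}
Consider any policy on the unperformed tests, and let $U$ be the set it performs. Let $\Q$ be the joint law of $H\sim\nu$ and the transcript. Let $\Q^\circ$ be this law when the outcomes are instead drawn from $M$, independently of $H$. Then $\Delta(\Q,\Q^\circ)^2\le704\,\E_M\Gamma_\nu(U)$.
\end{lem}

Our first procedure exploits these two alternatives. It downweights the leading label, so that progress is measured relative to the current error.

\medskip\noindent\textbf{Explore$(B,f)$.} Let $e_0$ be the current posterior error. If $e_0\le f$, return \emph{low}. Otherwise fix a most likely label $y_0$, and put $a=\min\{1,2e_0/\eta\}$ and $N=\lceil6\ell e_0/(\eta^2\kappa f)\rceil$. For the evolving posterior $\rho$, let $\mu(h)=a\rho(h)$ if $y(h)=y_0$, and $\mu(h)=\rho(h)$ otherwise. Let $|\mu|=\sum_h\mu(h)$ and $\nu=\mu/|\mu|$. Repeat:
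\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item If $e(\rho)\le f$, return \emph{low}.
\item If this call has performed $N$ sets, or if $a<1$ and $1-\rho[y_0]>a/2$, return \emph{abort}.
\item Compute a greedy set $S$ for $(\nu,B)$. If $|\mu|\Gamma_\nu(S)\le\kappa e(\rho)$, return \emph{stall}. Otherwise perform $S$.
\end{enumerate}

\begin{lem}\label{lem:explore}
Given any history at the time of the call:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item The cost is at most $7\ell Be_0/(\eta^2\kappa f)$.
\item The probability of an abort is at most $2\eta$.
\item If the call stalls at a history $\F$ with $\Pr[T>B\mid\F]\le\zeta$, then $\Pr[\sigma\text{ errs}\mid\F]\ge(1-6\zeta)e(\rho)$.
\end{enumerate}
\end{lem}

The lemmas of this subsection are proved in Appendix~\ref{app:explore}.

\subsection{Chernoff Covering Inequalities: Tiny Errors in Few Rounds}\label{sec:certify}

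The cost bound for Explore grows with the factor by which the error must fall. We now remove that dependence.

Fix a label $y_0$, a budget $B$, and numbers $\tau,p\in(0,1)$. Call $h$ a \emph{rival} if $y(h)\ne y_0$. Let $M$ be the median distribution of the current posterior $\rho$, and let $\mathcal V$ be the set of unperformed tests of cost at most $B$. For $A\subseteq\mathcal V$ and $X\sim M$, put
\[
o_h(A)=\rho(h)\prod_{t\in A}\frac{P_{t,h}(X_t)}{M_t(X_t)}.
\]
Define $\tilde o_h(A)$ by rounding each nonzero ratio down to an integer power of $1+\frac1{2n}$. Then $\tilde o_h(A)\le o_h(A)\le2\tilde o_h(A)$. We use the target levels $\mathcal W=\{2^i\tau/m:0\le i\le\ell+2\}$.

\begin{defn}
For $w\in\mathcal W$, the gap $k(A,h,w)$ is the least integer $k\ge1$ with $\Pr_M[\tilde o_h(A)\le2^{k+3}w]\ge p/8$.
\end{defn}

The gap is a quantile of the number of bits still missing against $h$ after performing $A$. Consider variables $x_t\in[0,1]$ for $t\in\mathcal V$, and $z_{h,w}\in[0,1]$ for rivals $h$ and $w\in\mathcal W$, subject to
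\begin{gather}
\sum_tc_tx_t\le B,\qquad\sum_{h,w}w(1-z_{h,w})\le8\tau,\qquad z_{h,\max\mathcal W}=1\ \text{ for all rivals }h,\label{eq:lp1}\\
\sum_{t\in\mathcal V\setminus A}x_t\,d_k(M_t,P_{t,h})\ge\frac p{1408}\,z_{h,w}\qquad\text{for all }A,h,w\text{ with }k=k(A,h,w)\ge2.\label{eq:lp2}
\end{gather}
Here $x_t$ stands for the probability of performing $t$, and $z_{h,w}$ indicates that $h$ is to be pushed down to level $w$.

Put $K=6000/p$. A point is \emph{acceptable} if it satisfies \eqref{eq:lp1}, and satisfies \eqref{eq:lp2} for the one set $A=\{t:x_t\ge1/K\}$. In polynomial time we can either find an acceptable point or conclude that the whole system is infeasible (Appendix~\ref{app:certify}).

\medskip\noindent\textbf{Certify$(y_0,B,\tau,p)$.} Put $\kappa_p=p^3/10^{12}$ and $R=\big\lceil256p^{-1}\lceil\log_2(m/p)\rceil\big\rceil$. Repeat until $R$ covering rounds are complete:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
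\item Compute a greedy set $S$ for $(\rho,B)$. If $\Gamma_\rho(S)>\kappa_p$, perform $S$. This is a \emph{learning round}.
\item Otherwise seek an acceptable point, and return at once if the system is found infeasible. Perform a set $S$ that contains each $t\in\mathcal V$ independently with probability $\min\{1,Kx_t\}$. This is a \emph{covering round}.
\end{enumerate}

Our own observations may cast doubt on the answer of $\sigma$. To account for this, let $\Phi=1$ if $\sigma$ errs. Otherwise, let $\Phi$ be the largest value of $\Pr[\sigma\text{ errs}\mid\F,\text{ transcript of }\sigma]$ over all histories $\F$ in our entire run.

\begin{lem}\label{lem:certify}
Given any history at the time of the call, Certify has expected cost $O(p^{-3}\ell B)$. Moreover, the probability that the event $\mathcal A=\{Y=y_0,\ T\le B,\ \Phi\le\tau\}$ occurs while Certify returns with $e(\rho)>10^6\tau/p^2$ is at most $4p$.
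\end{lem}

The proof is in Appendix~\ref{app:certify}. Note that the cost bound does not involve $\tau$.

\subsection{Knowing When to Stop: A Tight Logarithmic Ratio}\label{sec:main}

If $e(\pi)=0$, our policy answers immediately. Otherwise it sets $B_0=\min\{\min_tc_t,\ \lambda e(\pi)\}$ and runs epochs $j=0,1,\dots$ with budget $B=B_j=2^jB_0$:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Run Explore$(B,\eta)$. If it returns \emph{low}, fix a most likely label $y_0$. Otherwise go to step~4.
\item For $i=0,\dots,j$, put $\tau_i=2^{\lceil i/2\rceil}B/\lambda$ and $p_i=\eta/(i+2)^2$. If $\tau_i<1$, run Certify$(y_0,2^{-i}B,\tau_i,p_i)$.
\item Put $f=B/(\theta\lambda)$. If $e(\rho)>f$, run Explore$(B',f)$ with $B'=\Lambda B^2/(\lambda e(\rho))$.
\item Let $e_j=e(\rho)$. If $\sum_{i\le j}B_i/(\lambda e_i)\ge\theta$, where $1/0=\infty$, stop and announce a most likely label.
\end{enumerate}

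\begin{thm}[Approximating the Bayes Risk]\label{thm:main}
This policy runs in time polynomial in the input size and $1/\eps$, and satisfies
\[
\cost\le O(\eps^{-11}\log m)\cdot\OPT,\qquad\lambda\cdot\err\le(1+\eps)\,\OPT,
\]
with an absolute implied constant. In particular, for $\eps=1$ its Bayes risk is $O(\log m)\cdot\OPT$.
\end{thm}

The proof is in Appendix~\ref{app:main}; we outline it here. Once $B$ exceeds the realized loss of $\sigma$, an epoch will probably end with an error that is negligible or nearly as small as that of $\sigma$. Step~1 finds the label, step~2 makes the large reduction in error, and step~3 removes the remaining factor. We cannot recognize a successful epoch, because we do not know $\sigma$. The rule in step~4 nevertheless competes with stopping at the first one.

\begin{coro}[Fixed Confidence]\label{cor:conf}
Given an attainable pair $(C,\delta)$, a policy running in time polynomial in the input size and $1/\eps$ has
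\[
\cost\le O(\eps^{-12}\log m)\cdot C\qquad\text{and}\qquad\err\le(1+\eps)\delta .
\]
If only $\delta$ is given, such a policy for the least possible $C$ can be found with probability $0.99$, in time polynomial also in $1/\delta$.
\end{coro}

\begin{rem}[Optimality]
Take noiseless tests, $Y=H$, and $\lambda\ge\sum_tc_t/\min_h\pi(h)$. Stopping while uncertain is then no cheaper than finishing all tests, so the Bayes risk problem contains the optimal decision tree problem. The latter is NP-hard to approximate within some constant multiple of $\log m$~\cite{chak}. The order $\log m$ is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Taking $\eps=1/m$ in Theorem~\ref{thm:hard} shows that, under rETH, the factor $\eps^{-12}$ cannot be replaced by any power of $\log(1/\eps)$.
\end{rem}

\section{Numerical Example}

We illustrate why \eqref{eq:lp2} ties the order of the gain to the gap.

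\begin{eg}
There are two hypotheses, with outcome laws $P$ and $Q$, and an unlimited supply of independent unit-cost tests of two types. Type I has $P=(0.8,0.2)$ and $Q=(0.2,0.8)$. Type II has $P=(0.1,0.9)$ and $Q=(0,1)$.
\end{eg}

Suppose that $P$ is true and that we must drive the likelihood ratio $Q/P$ down to $2^{-k}$, for an even $k$. With type I, its logarithm moves by two bits per test and falls by $1.2$ bits on average, so we need $k/1.2$ tests in expectation. With type II, the ratio drops to zero after $10$ tests in expectation. The respective gains are $1-0.8\cdot4^{-1/k}-0.2\cdot4^{1/k}$ and $1-0.9^{1-1/k}$.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$&$D_k$, type I&$D_k$, type II&Tests, type I&Tests, type II\\
\midrule
2&0.200&0.051&1.7&10\\
20&0.039&0.095&16.7&10\\
100&0.008&0.099&83.3&10\\
\bottomrule
\end{tabular}
\end{center}

Ranking tests by Hellinger distance always selects type I and loses a factor $k/12$, which grows with the required confidence. The gain of order $k$ selects the cheaper type in every row.

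\section{Discussion}

Persistent noise makes it hard to obtain the last small fraction of attainable accuracy. Once a constant relative increase in error is accepted, noise affects the approximation ratio only by a constant factor. This conclusion relies on the labels forming a partition of the hypotheses, as Theorem~\ref{thm:overlap} shows.

Our constants are far too large for practical use, and we have not optimized the power of $1/\eps$. The upper bound concerns expected cost and error averaged over the prior. It does not control worst-case cost or the error under each hypothesis. The hard instances use a growing alphabet, and we do not know whether binary outcomes suffice.

\appendix

\section{Background on Chernoff Gains}\label{app:back}

The function $s\mapsto1-\sum_xP(x)^{1-s}Q(x)^s$ is concave and nonnegative on $(0,1)$. Hence $D_k\ge(2/k)D_2\ge\|P-Q\|_\infty^2/(4k)$. If $P=Q$, we take $d_k=0$. Otherwise, evaluating $D_k$ to polynomially many bits gives a valid $d_k$.

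\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $G_i$ be the $k$-th root of the likelihood ratio of the first $i$ tests, held constant after the policy stops. Let $g_i\in[0,1]$ be the gain $D_k$ of the $i$-th test, and $0$ after the policy stops. Then $g_i$ is determined by the past, and $\E[G_i\mid\text{past}]=(1-g_i)G_{i-1}$. Since $2/k\le1$, Jensen's inequality shows that $G_i^2$ is a supermartingale. Thus every stopping time $s\le n$ satisfies
\begin{equation}\label{eq:sq}
\E(1-G_s)^2\le2(1-\E G_s).
\end{equation}
The case $s=n$ is the first inequality of the lemma.

Put $v=\E\min\{1,\sum_ig_i\}$. Let $s$ be the first $i$ with $G_i\ge2$ or $g_1+\dots+g_i\ge1$, and let $s=n$ if there is none. Then
\[
u:=1-\E G_s=\E\sum_{i\le s}G_{i-1}g_i\le2\,\E\min\Big\{2,\sum_ig_i\Big\}\le4v .
\]
For $G\ge2$ we have $G\le2(G-1)^2$. By \eqref{eq:sq},
\[
\E[G_s-G_n]\le\E[G_s;\,s<n]\le\E[G_s;\,G_s\ge2]+2\Pr\Big[\sum_ig_i\ge1\Big]\le4u+2v .
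\]
Therefore $1-\E G_n\le5u+2v\le22v$.
\end{proof}

\section{Appendix to Section~\ref{sec:hard}}\label{app:hard}

We use Theorem~1 of~\cite{manu}. There is $c_0>0$ such that, under ETH, no polynomial-time algorithm distinguishes the following cases, given an $n$-vertex graph $(V,E)$ and an integer $b\le n$:
\begin{itemize}[itemsep=0pt]
\item YES: the graph contains a clique on $b$ vertices.
\item NO: every $b$ vertices span at most $\beta\binom b2$ edges, where $\beta=n^{-1/(\log\log n)^{c_0}}$.
\end{itemize}
That theorem is proved by a reduction from 3SAT, so under rETH it also excludes bounded-error algorithms. We replace $\beta$ by a rational number in $[\beta,2\beta]$, and take $n$ large and $b\geq2$.

We may assume $|E|\ge\binom b2$, since otherwise the answer is NO. We may also assume $\beta\binom b2\ge1$, since otherwise NO instances have no edges. Put
\[
q=\Big\lfloor\frac{b^2}{8\lceil\log_2n\rceil}\Big\rfloor,\qquad s=\Big\lfloor\sqrt{q/(4\beta)}\Big\rfloor,\qquad c=c_0+1.
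\]
Since $1/\beta$ exceeds every power of $\log n$, we have $8\le q\le|E|/2$ and $\beta^{-1/3}\le s/b\le n$. Both reductions will have $q\le m\le n^4$. Hence $m\to\infty$, and
\begin{equation}\label{eq:ratio}
\varphi_c(m)\le\varphi_c(n^4)=o(\beta^{-1/3}),\qquad\text{so that}\qquad\varphi_c(m)\,b=o(s).
\end{equation}

Let the tests be the vertices. Write $\mathbb U$ for the law of a run in which the outcomes are independent uniform colors from $[q]$. A \emph{collision} is an edge whose ends have both been tested and show the same color. A run is \emph{dense} if its first $s$ tested vertices (all of them, if there are fewer) span more than $q/8$ edges.

\begin{lem}\label{lem:game}
(i) In a YES instance, testing the clique produces a collision with $\mathbb U$-probability at least $1-n^{-2}$. (ii) In a NO instance, no run is dense. (iii) For every graph and policy, the $\mathbb U$-probability that the run is not dense and has a collision within its first $s$ tests is at most $1/8$.
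\end{lem}

\begin{proof}
(i) The $b$ colors are distinct with probability at most $\exp(-\binom b2/q)\le n^{-2}$.

(ii) Averaging over $b$-subsets shows that every set of at least $b$ vertices has density at most $\beta$. Since $s\ge b$, any set of at most $s$ vertices spans at most $\beta s^2/2\le q/8$ edges.

(iii) A test that adds $i$ edges to the span creates a collision with conditional probability at most $i/q$. Sum this over the tests that keep the span at most $q/8$. Whether a test does so is known before its outcome, and the sum is at most $1/8$.
\end{proof}

Suppose that an efficient policy is dense with $\mathbb U$-probability at least $1/4$ on YES instances. We can simulate it on uniform colors, within its time bound, and answer YES if the run is dense. By (ii), repeating this a constant number of times contradicts rETH. It remains to derive this property in each case.

\subsection{Proof of Theorem~\ref{thm:hard}}

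There is a hypothesis $\star$ of prior $1-\gamma$, under which every test returns a special symbol. For each edge $uv$ and color $i$, there is a hypothesis $(uv,i)$ of prior $\alpha=\gamma/(q|E|)$. Under it, $u$ and $v$ show color $i$, and all other vertices show uniform colors. Thus $m=q|E|+1$. Put $C=b$ and $\delta=\gamma-\frac34\alpha q^2$, which lies in $[\gamma/2,\gamma]$.

On a transcript of colors, the likelihood ratio of $(uv,i)$ to $\mathbb U$ is $q^2$ if $uv$ is a collision of color $i$, and at most $q$ otherwise. In a YES instance, we can test the clique and announce $\star$ or a collision, whichever is seen. This succeeds with probability at least $1-\gamma+\frac34\alpha q^2$, so $(C,\delta)$ is attainable.

Now consider a policy with the stated guarantee on a YES instance. Its success probability is at most $1-\gamma+\alpha q+\alpha q^2\,\mathbb U[\text{collision}]$. Its error is at most $\delta+\delta/m\le\delta+\alpha$. Hence
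\[
\mathbb U[\text{collision}]\ge\tfrac34-\tfrac1q-\tfrac1{q^2}\ge\tfrac12 .
\]
Call a run \emph{long} if it is not dense and performs more than $s$ tests. This event is decided before the $(s+1)$-st outcome is seen. At that moment, at least half of the edges have an untested end. For each such edge $uv$, the likelihood ratios of $(uv,i)$ sum to $q$ over $i$. So the true probability of a long run is at least $\alpha q\frac{|E|}2\,\mathbb U[\text{long}]=\frac\gamma2\,\mathbb U[\text{long}]$.

The expected cost is $o(s)$ by \eqref{eq:ratio}, which gives $\mathbb U[\text{long}]\le1/8$. By Lemma~\ref{lem:game}(iii), $\mathbb U[\text{dense}]\ge\frac12-\frac18-\frac18=\frac14$.\qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

The hypotheses are the pairs $(v,i)\in V\times[q]$, with the uniform prior. Under $(v,i)$, vertex $v$ shows a uniform color other than $i$, and all other vertices show uniform colors. Averaging over $i$ shows that the marginal law of the outcomes is exactly uniform. The posterior of $(v,i)$ is $1/(nq)$ if $v$ is untested, $0$ if $v$ showed $i$, and $1/(n(q-1))$ otherwise.

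For each edge $uv$ and color $i$, there is a decision that is acceptable for all hypotheses except $(u,i)$ and $(v,i)$. Put $\lambda=nqs$. The conditional expected penalty of this decision is $0$ if $uv$ is a collision of color $i$. Otherwise it lies in $[s,4s]$.

In a YES instance, testing the clique gives $\OPT\le b+4s/n^2\le2b$. Every policy has risk at least $s\cdot\mathbb U[\text{no collision within the first }s\text{ tests}]$, because on this event it either performs more than $s$ tests or stops without a collision. A policy with the stated guarantee has risk $o(s)$ by \eqref{eq:ratio}. It therefore finds a collision within $s$ tests with probability at least $1/2$. By Lemma~\ref{lem:game}(iii), $\mathbb U[\text{dense}]\ge3/8$.\qed

\section{Appendix to Section~\ref{sec:explore}}\label{app:explore}

\subsection{Proof of Lemma~\ref{lem:info}}

Let $P_h$ be the law of $X_S$ under $h$, and let $\bar P=\sum_h\nu(h)P_h$. We use \eqref{eq:hell} and the fact that the mean of the vectors $\sqrt{P_h}$ minimizes their mean squared distance to a point:
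\[
I(H;X_S)\ge\sum_h\nu(h)\|\sqrt{P_h}-\sqrt{\bar P}\|_2^2\ge\sum_{h,h'}\nu(h)\nu(h')D_2(P_h,P_{h'}).
\]
Finally, $D_2(P_h,P_{h'})=1-\prod_{t\in S}(1-D_2(P_{t,h},P_{t,h'}))$, and $1-\exp(-x)\ge\frac12\min\{1,x\}$ for $x\ge0$.\qed

\subsection{Proof of Lemma~\ref{lem:median}}

Fix $t$ and $h$. The sets defining $r_t(h)$ and $r_t(h_t)$ each have mass above $1/2$, so they share a hypothesis $g$. The triangle inequality for $\Delta$ gives
\[
a_t:=D_2(M_t,P_{t,h})\le4d_2(P_{t,h_t},P_{t,g})+4d_2(P_{t,h},P_{t,g})\le8r_t(h).
\]
By minimality of $r_t(h)$, a draw $h'\sim\nu$ has $d_2(P_{t,h},P_{t,h'})\ge r_t(h)\ge a_t/8$ with probability at least $1/2$.

For a set $S$, let $A=\sum_{t\in S}a_t$. Let $A'$ be the same sum restricted to the tests with $d_2(P_{t,h},P_{t,h'})\ge a_t/8$. Then $0\le A'\le A$ and $\E A'\ge A/2$. If $A>0$, then $\min\{1,A'\}\ge(A'/A)\min\{1,A\}$. In all cases,
\[
\E_{h'}\min\Big\{1,\sum_{t\in S}d_2(P_{t,h},P_{t,h'})\Big\}\ge\tfrac18\,\E\min\{1,A'\}\ge\tfrac1{16}\min\{1,A\}.
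\]
Let $Z_h=\prod_{t\in U}P_{t,h}(X_t)/M_t(X_t)$. Conditioning on the policy's coins and applying Lemma~\ref{lem:chain} with $k=2$, we obtain
\[
\Delta(\Q,\Q^\circ)^2=\sum_h\nu(h)\,2\big(1-\E_M\sqrt{Z_h}\big)\le44\cdot16\;\E_M\Gamma_\nu(U).
\]
This is the claimed bound.\qed

\subsection{Proof of Lemma~\ref{lem:explore}}

We may assume $e_0>f$. Part (i) holds because at most $N$ sets are performed, each of cost at most $B$.

For (ii), let $\Psi=|\mu|\,\mathrm{Ent}(\nu)$, where $\mathrm{Ent}$ is entropy in nats. Initially $\Psi\le(a+e_0)\ell\le3e_0\ell/\eta$. The function $\Psi$ is homogeneous of degree one in $\mu$. Its expected value after performing $S$ is therefore
\[
\sum_{x}\Psi\big((\mu(h)\Pr[X_S=x\mid H=h])_h\big)=|\mu|\big(\mathrm{Ent}(\nu)-I_{H\sim\nu}(H;X_S)\big).
\]
By Lemma~\ref{lem:info}, each performed set lowers $\Psi$ in expectation by at least $\kappa f/2$. The expected number of sets is thus at most $\eta N$, and $N$ sets are performed with probability at most $\eta$. If $a<1$, the nonnegative martingale $1-\rho[y_0]$ starts at $e_0$, so it exceeds $a/2=e_0/\eta$ with probability at most $\eta$.

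For (iii), we first note that $e(\nu)=e(\rho)/|\mu|$ at a stall. This is trivial if $a=1$. If $a<1$, then $1-\rho[y_0]\le a/2\le a\rho[y_0]$. So $y_0$ has mass at least $1/2$ under both $\rho$ and $\nu$, and the identity follows.

Apply Lemma~\ref{lem:median} to $\nu$ and $\sigma_B$. The stall condition gives
\[
\Delta(\Q,\Q^\circ)^2\le704\cdot2\kappa\,e(\nu)=\zeta^2e(\nu).
\]
Let $\mathcal H$ be the event that $\sigma_B$ is halted, that is, $T>B$. If $a=1$, then $\Q(\mathcal H)\le\zeta$, and \eqref{eq:hell} gives $\sqrt{\Q^\circ(\mathcal H)}\le\sqrt\zeta+\zeta$. If $a<1$, then $\Pr[\mathcal H\mid\F,Y=y_0]\le2\zeta$, so
\[
\Q(\mathcal H,Y=y_0)\le2\zeta\,\nu[y_0],\qquad\Q^\circ(\mathcal H,Y=y_0)=\Q^\circ(\mathcal H)\,\nu[y_0].
\]
Since $e(\nu)\le\nu[y_0]$, \eqref{eq:hell} now gives $\sqrt{\Q^\circ(\mathcal H)}\le\sqrt{2\zeta}+\zeta$. In both cases $\Q^\circ(\mathcal H)\le4\zeta$.

Let $\mathcal E$ be the event that $\sigma_B$ finishes with a wrong answer. Under $\Q^\circ$ the transcript is independent of $H$, so $\Q^\circ(\mathcal E)\ge(1-4\zeta)e(\nu)$. By \eqref{eq:hell},
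\[
\Q(\mathcal E)\ge\big(\sqrt{1-4\zeta}-\zeta\big)^2e(\nu)\ge(1-6\zeta)e(\nu).
\]
Since $\rho\ge\mu$ pointwise, $\Pr[\sigma\text{ errs}\mid\F]\ge|\mu|\,\Q(\mathcal E)\ge(1-6\zeta)e(\rho)$.\qed

\section{Appendix to Section~\ref{sec:certify}}\label{app:certify}

\subsection{Solving and Rounding the Covering System}

The rounded exponents in $\tilde o_h(A)$ are integers of polynomial magnitude, so dynamic programming computes its law exactly. The gap is bounded by a polynomial in the input size and $\log(1/\tau)$. Each constraint in \eqref{eq:lp2} therefore has polynomial length and is computable in polynomial time.

Given a separation oracle for a polyhedron with such constraints, the ellipsoid method finds a feasible point or reports infeasibility in oracle-polynomial time~\cite[Chapter~6]{gls}. We run it and stop at the first acceptable point. Every unacceptable point violates one of polynomially many constraints that we can check, and we return that constraint. A report of infeasibility is thus always correct.

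\begin{lem}[Feasibility]\label{lem:feas}
Suppose a deterministic policy always performs a set $U\subseteq\mathcal V$ with $c(U)\le B$. If the event $\mathcal G=\{\sum_{\text{rivals }h}o_h(U)\le2\tau\}$ has $M$-probability at least $p$, then \eqref{eq:lp1}--\eqref{eq:lp2} is feasible.
\end{lem}

\begin{proof}
All probabilities are under $M$. For each rival put $w_h=2\,\E[o_h(U)\mid\mathcal G]$. Then $\sum_hw_h\le4\tau$, and Markov's inequality gives $\Pr[o_h(U)\le w_h]\ge p/2$. Set $x_t=\Pr[t\in U]$ and $z_{h,w}=\mathbf 1\{w\ge w_h\}$. The levels below $w_h$ sum to at most $2w_h$, and $\max\mathcal W\ge4\tau$. So \eqref{eq:lp1} holds.

For \eqref{eq:lp2}, fix $A$, $h$ and $w\ge w_h$ with gap $k\ge2$. Given the policy's transcript, $o_h(U\cup A)$ has mean at most $o_h(U)$. Hence $\Pr[o_h(U\cup A)\le4w]\ge3p/8$. By minimality of $k$, we have $\Pr[o_h(A)\le2^{k+2}w]<p/8$. With probability at least $p/4$, therefore,
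\[
Z:=\prod_{t\in U\setminus A}\frac{P_{t,h}(X_t)}{M_t(X_t)}\le2^{-k}.
\]
Given $X_A$, the policy is a deterministic policy on the tests outside $A$. Applying Lemma~\ref{lem:chain} and averaging over $X_A$ gives
\[
\frac p{16}\le\E(1-Z^{1/k})^2\le88\sum_{t\in\mathcal V\setminus A}x_t\,d_k(M_t,P_{t,h}).\qedhere
\]
\end{proof}

\begin{lem}[Rounding]\label{lem:round}
For an acceptable point, let $\hat w_h$ be the least level with $z_{h,\hat w_h}\ge1/2$. Then $\sum_{\text{rivals }h}\hat w_h\le33\tau$. For each rival, the random set $S$ of a covering round satisfies $\Pr_M[o_h(S)\le64\hat w_h]\ge p/16$.
\end{lem}

\begin{proof}
If $\hat w_h>\tau/m$, then the level $w=\hat w_h/2$ has $\hat w_h\le4w(1-z_{h,w})$. The first claim now follows from \eqref{eq:lp1}.

Let $A=\{t:x_t\ge1/K\}\subseteq S$ and $k=k(A,h,\hat w_h)$. With probability at least $p/8$ we have $o_h(A)\le2^{k+4}\hat w_h$. Write $o_h(S)=o_h(A)Z$, where the likelihood ratio $Z$ of $S\setminus A$ is independent of $o_h(A)$. It suffices to show that $Z\le2^{2-k}$ with probability at least $1/2$. For $k=1$, this follows from $\E Z\le1$. For $k\ge2$, constraint \eqref{eq:lp2} gives
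\[
\E Z^{1/k}=\prod_{t\in\mathcal V\setminus A}\big(1-Kx_tD_k(M_t,P_{t,h})\big)\le\exp(-Kp/2816)\le\exp(-2).
\]
Thus $\Pr[Z>2^{-k}]\le2\exp(-2)<1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:certify}}

\textbf{Cost.} The entropy of the posterior is a nonnegative supermartingale bounded by $\ell$. By Lemma~\ref{lem:info}, the expected number of learning rounds is at most $2\ell/\kappa_p$, and each costs at most $B$. Each of the at most $R$ covering rounds has expected cost at most $KB$. The total is $O(p^{-3}\ell B)$.

\textbf{Passing between $M$ and the true law.} Whenever step~2 is reached, $\Gamma^*_\rho(B)\le2\kappa_p$. A set $S\subseteq\mathcal V$ splits into at most $2c(S)/B+1$ sets of cost at most $B$, and $\Gamma_\rho$ is subadditive. So both $\sigma_B$ and the random set $S$ have $\E_M\Gamma_\rho(U)\le2(2K+1)\kappa_p$. For either one, Lemma~\ref{lem:median} and \eqref{eq:hell} bound the total variation distance between the true law of the transcript and its law under $M$ by
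\[
\xi=\sqrt{1408(2K+1)\kappa_p}\le p/96 .
\]
On the support of the law under $M$, the ratio of these two laws is $L=\sum_{h\in[m]}o_h(U)$. Hence $\Pr_M[L>2]\le\xi$ and $\Pr_M[L<1/2]\le2\xi$. When $L>0$, the new posterior of $h$ is $o_h(U)/L$.

\textbf{Early return.} Suppose $\Pr[\mathcal A\mid\F]\ge2p$ when step~2 is reached. Since $\tau<1$, on $\mathcal A$ the policy $\sigma$ is correct, answers $y_0$, and is not halted. The definition of $\Phi$ then shows that, after the transcript of $\sigma_B$, the rivals have posterior mass at most $\tau$.

Transcripts with this last property have true probability at least $2p$. Those that also have $L\le2$ have $M$-probability at least $2p-2\xi\ge p$, and they lie in $\mathcal G$. By Lemma~\ref{lem:feas}, the system is feasible. An early return therefore occurs only at histories with $\Pr[\mathcal A\mid\F]<2p$, and so $\Pr[\mathcal A,\text{ early return}]\le2p$.

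\textbf{Completed rounds.} Say that a covering round \emph{hits} a rival $h$ if the posterior of $h$ just after it is at most $128\hat w_h$, with $\hat w_h$ taken from that round. By Lemma~\ref{lem:round}, a hit has true conditional probability at least $p/16-3\xi\ge p/32$.

Let $N_h$ count the hits on $h$. If unexecuted rounds were also counted as hits, the count would stochastically dominate a $\mathrm{Binomial}(R,p/32)$ variable. So the probability that all $R$ rounds are executed and some rival has $N_h<Rp/64$ is at most $m\exp(-Rp/256)\le p$.

Let $\rho_{\rm end}$ be the posterior on return. Since $\rho(h)$ is a martingale, we may replace $\rho_{\rm end}(h)$ in expectation by its value just after each hit. This gives
\[
\E\sum_{\text{rivals }h}\rho_{\rm end}(h)N_h\le128\cdot33\,\tau R .
\]
Except with probability $p$, the sum is at most $4224\,\tau R/p$. Outside these three exceptional events, $\mathcal A$ implies
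\[
e(\rho_{\rm end})\le\sum_{\text{rivals }h}\rho_{\rm end}(h)\le\frac{64}{Rp}\cdot\frac{4224\,\tau R}p\le\frac{10^6\tau}{p^2}.
\]
The exceptional events have total probability at most $4p$.\qed

\section{Appendix to Section~\ref{sec:main}}\label{app:main}

Let $J$ be the epoch in which our policy stops, and let $j_{\max}$ be the first $j$ with $B_j\ge\theta\lambda$. Then $J\le j_{\max}$. For the analysis, we let the epochs continue up to $j_{\max}$, and we define $\Phi$ over this extended run. All stopping times below are bounded.

Let $\F_j$ be the history after epoch $j$, and let $\bar e_j=\Pr[\sigma\text{ errs}\mid\F_j]$. Call epoch $j$ \emph{settled} if
\[
e_j\le B_j/(\theta\lambda)\qquad\text{or}\qquad(1-6\zeta)e_j\le\bar e_j .
\]
The first settled epoch $J^*$ is a stopping time for $(\F_j)$, and $J^*\le j_{\max}$. Put $u_j=\Pr[J^*>j]$ and $u_{-1}=1$.

\subsection{The First Settled Epoch}

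\begin{lem}\label{lem:settle}
We have $\E B_{J^*}=B_0+\sum_{j\ge0}B_ju_j\le13\,\OPT/\zeta$ and $\E[\lambda e_{J^*}]\le(1+25\zeta)\,\OPT$.
\end{lem}

\begin{proof}
Let $e_\sigma=\Pr[\sigma\text{ errs}\mid\text{transcript of }\sigma]$ and $W=T+\lambda e_\sigma$. Then $\E W=\OPT$. Also $W\ge B_0$, because $\sigma$ either performs a test or has $e_\sigma\ge e(\pi)$.

When $W\le B_j$, put $i(j)=\lfloor\log_2(B_j/W)\rfloor\in\{0,\dots,j\}$. Let $\mathcal B_j$ be the event that $W>B_j$, or that $W\le B_j$ and $\Phi>2^{\lceil i(j)/2\rceil}B_j/\lambda$.

Given the transcript of $\sigma$, the variable $\Phi$ is the maximum of a nonnegative martingale that starts at $e_\sigma$ and ends with the indicator that $\sigma$ errs. So $\Phi>\tau$ has conditional probability at most $e_\sigma/\tau$. Distinct $j$ have distinct $i(j)$, and hence
\begin{equation}\label{eq:bad}
\sum_jB_j\Pr[\mathcal B_j]\le\E\Big[2W+\lambda e_\sigma\sum_{i\ge0}2^{-i/2}\Big]\le6\,\OPT .
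\end{equation}

Consider epoch $j$, with $B=B_j$. Given the history before it, the following three mishaps have total probability at most $6\eta$, since $\sum_ip_i\le\eta$.
\begin{itemize}[itemsep=0pt]
\item Step~1 returns \emph{low} and $Y\ne y_0$. This has probability at most $\eta$.
\item Some call of Certify has the failure described in Lemma~\ref{lem:certify}. This has probability at most $4\eta$.
\item For some call $i$, the error after step~2 exceeds $1/p_i$ times the error on return from that call. This has probability at most $\eta$, because the error is a supermartingale.
\end{itemize}
If a call of Explore stalls, the epoch performs no further tests. Let $B^\#\in\{B,B'\}$ be the budget of that call. We claim that $T\le B^\#$ unless $\mathcal B_j$ or a mishap occurs.

Indeed, suppose that neither occurs, and let $i=i(j)$. Then $T\le W\le2^{-i}B$, which handles a stall in step~1. For a stall in step~3, we also have $Y=y_0$ and $\Phi\le\tau_i$. So the error after step~2 is at most
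\[
10^6\tau_i/p_i^3=10^6\eta^{-3}(i+2)^6\,2^{\lceil i/2\rceil}B/\lambda\le\Lambda2^iB/\lambda .
\]
Here we used $(i+2)^62^{-\lfloor i/2\rfloor}\le10^6$. If call $i$ was skipped, the bound holds trivially because $\tau_i\ge1$. It follows that $B'\ge2^{-i}B\ge T$, as claimed.

An unsettled epoch must end in an abort or a stall. Aborts have conditional probability at most $4\eta$. By Lemma~\ref{lem:explore}(iii), an unsettled stall has $\Pr[T>B^\#\mid\F_j]>\zeta$. Therefore
\begin{align*}
u_j&\le4\eta\,u_{j-1}+\zeta^{-1}\Pr[J^*\ge j,\ \text{epoch }j\text{ stalls},\ T>B^\#]\\
&\le\Big(4\eta+\frac{6\eta}\zeta\Big)u_{j-1}+\frac{\Pr[\mathcal B_j]}\zeta\le\frac{u_{j-1}}4+\frac{\Pr[\mathcal B_j]}\zeta .
\end{align*}
Multiply by $B_j$ and sum over $j\le j_{\max}$. With $\Sigma=\sum_{j\ge0}B_ju_j$, \eqref{eq:bad} gives $\Sigma\le B_0/4+\Sigma/2+6\,\OPT/\zeta$. Since $B_0\le\OPT$, the first claim follows.

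For the second claim, optional stopping gives $\E\bar e_{J^*}=\err(\sigma)$. By the definition of a settled epoch,
\[
\E[\lambda e_{J^*}]\le\frac{\E B_{J^*}}\theta+\frac{\lambda\,\err(\sigma)}{1-6\zeta}\le13\zeta\,\OPT+(1+12\zeta)\,\OPT.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Error.} The error of our policy is $\E e_J$. Optional stopping gives $\E[e_J;\,J\ge J^*]\le\E e_{J^*}$.

If $e_J>0$, then all earlier $e_j$ are positive, since a nonnegative supermartingale stays at zero once it gets there. With the convention $0/0=0$, the stopping rule gives $\theta\lambda e_J\le\sum_{j\le J}B_je_J/e_j$. The event $\{j\le J,\ j<J^*\}$ lies in $\F_j$, and on it $\E[e_J\mid\F_j]\le e_j$. Hence
\[
\E[\lambda e_J;\,J<J^*]\le\frac1\theta\sum_jB_j\,\E\Big[\frac{e_J}{e_j};\ j\le J,\ j<J^*\Big]\le\frac1\theta\sum_jB_ju_j\le13\zeta\,\OPT .
\]
Together with Lemma~\ref{lem:settle}, this yields $\lambda\cdot\err\le(1+38\zeta)\,\OPT=(1+\eps)\,\OPT$.

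\textbf{Cost.} By Lemmas~\ref{lem:explore} and~\ref{lem:certify}, the conditional expected costs of steps 1, 2 and 3 of an epoch are at most
\[
\frac{7\ell B}{\eta^3\kappa},\qquad\sum_iO(p_i^{-3}\ell\,2^{-i}B)=O(\eta^{-3}\ell B),\qquad\frac{7\ell\Lambda\theta B}{\eta^2\kappa}.
\]
Their sum is $O(\zeta^{-9}\ell B)$. Since $\sum_{j\le J}B_j\le2B_J$, the total expected cost is $O(\zeta^{-9}\ell)\,\E B_J$.

For $j\le J$, put
\[
r_j=\theta-\sum_{i<j}\frac{B_i}{\lambda e_i}\in(0,\theta],\qquad V_j=\lambda e_jr_j+\sum_{i<j}B_i .
\]
On $\{j<J\}$, the number $r_{j+1}$ is positive and determined by $\F_j$. So $\E[V_{j+1}\mid\F_j]\le\lambda e_jr_{j+1}+\sum_{i\le j}B_i=V_j$. Optional stopping between $\min\{J,J^*\}$ and $J$ gives $\E\sum_{J^*\le j<J}B_j\le\theta\,\E[\lambda e_{J^*}]$. Since $B_J\le B_{J^*}+\sum_{J^*\le j<J}B_j$, Lemma~\ref{lem:settle} shows that $\E B_J=O(\zeta^{-2})\,\OPT$. This proves the cost bound.

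\textbf{Running time.} There are polynomially many epochs and calls. Every set performed by Explore or in a learning round is nonempty, so there are at most $n$ of them. Each call of Certify has $R$ polynomial in $j_{\max}$, $\ell$ and $1/\eps$. All posteriors and parameters are rationals of polynomial length.\qed

\subsection{Proof of Corollary~\ref{cor:conf}}

Take $\lambda=3C/(\eps\delta)$. Then $\OPT\le C+\lambda\delta=(1+\eps/3)\lambda\delta=(1+3/\eps)C$. Theorem~\ref{thm:main} with slack $\eps/3$ gives the cost bound, and error at most $(1+\eps/3)^2\delta\le(1+\eps)\delta$.

Now let $C$ be the unknown least cost for error $\delta$, and let $c_{\min}=\min_tc_t$. If $e(\pi)\le(1+\eps)\delta$, we answer without testing. Otherwise, a policy with error at most $\delta$ performs a test with probability at least $\eps/2$, so $C\ge\eps c_{\min}/2$.

We try $\lambda=c_{\min},2c_{\min},4c_{\min},\dots$ with slack $\eps/8$, up to $16\sum_tc_t/(\eps\delta)$. For each value we estimate the error within $\eps\delta/4$ by simulation, and we accept the first estimate that is at most $(1+3\eps/4)\delta$. By Hoeffding's inequality, a number of simulations polynomial in the input size, $1/\eps$ and $1/\delta$ makes all estimates accurate with probability $0.99$.

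In that event, an accepted policy has error at most $(1+\eps)\delta$. Any $\lambda\ge8C/(\eps\delta)$ gives error at most $(1+\eps/8)^2\delta$ and is accepted. So the accepted value satisfies $\lambda\le16C/(\eps\delta)$, for which $\OPT\le(1+16/\eps)C$. The cost bound follows from Theorem~\ref{thm:main}.\qed

\end{document}
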